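Claude

*Autonomous unpublished manuscript*

Research Article

# One Telescoping Sum for a System of Generalized Mixed Quasivariational Inclusions with Relaxed Cocoercive Operators

Wan, Chen, Sun, and Yuan studied a cyclic system of variational inclusions in a real $q$-uniformly smooth Banach space, with $m$-accretive set-valued parts and Lipschitz, relaxed cocoercive single-valued parts. When an explicit product of constants is less than one, they proved that the system has a unique solution. They also proved that three Mann-type algorithms converge strongly to it if the step sizes lie in $(0,1]$ and have divergent sum, and the errors are summable. A short, self-contained proof of these assertions is given, with the same hypotheses and constants. Existence and convergence follow together from one telescoping inequality for the residual. Neither implicit functions, nor the contraction principle, nor a lemma on recursive inequalities is needed.

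## 1. Introduction

Systems of variational inequalities and inclusions describe equilibria in which each unknown responds to the others, and they are usually solved by projection or resolvent iterations. Verma [1] and Chang et al. [2] treated systems of two relaxed cocoercive variational inequalities in Hilbert spaces. Qin et al. [3] and Peng [4] considered systems of inclusions in Banach spaces. In [5], Wan et al. unified these problems in a cyclic system of $n$ inclusions. Their main result is its unique solvability under a contraction condition [5, Theorem 3.4], together with the convergence of three algorithms [5, Theorems 4.7–4.9]. They first study certain implicit functions and then obtain a solution from Banach's contraction principle. Next they estimate the distance from the iterates to that solution, separately for the implicit and explicit schemes, and conclude by a lemma of Liu [6]. We know of no other proof in this generality.

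Several authors have simplified related results. Saeidi [7] proved by the contraction principle that a suitable relaxed cocoercive variational inequality has exactly one solution. Agarwal et al. [8] and Soori et al. [9] used uniqueness of this kind to shorten convergence proofs, while retaining part of the original arguments. Benhadid [10] criticized the customary definition of Lipschitz continuity in the first variable. We use the fact that this definition makes the second variable irrelevant, and claim no credit for that observation.

Our argument combines two classical ideas. One is the proof of the contraction principle by telescoping $\|x-Fx\|$, which is associated with Caristi [11]; see also Goebel and Kirk [12]. The other is that this residual does not increase along a Mann iteration of a nonexpansive mapping; see Ishikawa [13], and Bravo et al. [14] for residual estimates with errors.

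The purpose of this paper is to prove Theorems 3.4 and 4.7–4.9 of [5] by one argument. The distance to a solution can be estimated only after a solution has been found, whereas the residual is available from the start. Its decrease bounds the total length of the iteration, so the algorithm itself produces the solution. This is Lemma 2.6, which replaces both the contraction principle and Liu's lemma. The cocoercivity estimate, repeated in four proofs in [5], is made once, and all three algorithms turn out to be one recursion. Every lemma that we use is proved below.

## 2. Preliminaries

In what follows, $E$ is a real $q$-uniformly smooth Banach space, $q>1$, and $I$ is its identity operator. The generalized duality mapping $J_q:E\to E^*$ is single-valued and is determined by
$$\langle x,J_q(x)\rangle=\|x\|^q,\qquad \|J_q(x)\|=\|x\|^{q-1}.$$
As in the proofs of [5], $c_q>0$ denotes a constant such that
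$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q,\qquad \forall x,y\in E. \tag{2.1}$$
Xu [15] showed that every $q$-uniformly smooth space has such a constant. His result serves only to supply the number $c_q$ that appears in the hypotheses. In a Hilbert space one can take $q=2$ and $c_2=1$.

For $j=1,\dots,n$, let $g_j:E\to E$, $A_j:E\times E\to E$, $M_j:E\to2^E$, and $\rho_j>0$ be given. The system of generalized mixed quasivariational inclusions (SGMQVI) of [5] asks for $(x_1^*,\dots,x_n^*)\in E^n$ such that
$$0\in x_j^*-g_j(x_{j+1}^*)+\rho_j\big(A_j(x_{j+1}^*,x_j^*)+M_j(x_j^*)\big),\qquad j=1,\dots,n, \tag{2.2}$$
where $x_{n+1}^*=x_1^*$. We mention two special cases.

(I) Taking $g_j=I$, with each $A_j(x,y)$ a sum of two mappings of $x$ alone, gives the system in [4].

(II) In a Hilbert space, taking $n=2$, $g_1=g_2=I$, $A_1=A_2$, and $M_1=M_2$ the normal cone of a closed convex set gives the system in [2].

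The following definitions are those of [5].

*Definition 2.1.* A mapping $M:E\to2^E$ is *accretive* if $\langle v-v',J_q(u-u')\rangle\ge0$ whenever $v\in M(u)$ and $v'\in M(u')$. It is *$m$-accretive* if, in addition, $I+\rho M$ has range $E$ for every $\rho>0$. Its *resolvent* is $R_\rho^M=(I+\rho M)^{-1}$.

*Definition 2.2.* A mapping $S:E\to E$ is *$L$-Lipschitz* if $\|Sx-Sy\|\le L\|x-y\|$ for all $x,y$. It is *$(a,b)$-relaxed cocoercive*, where $a\ge0$ and $b>0$, if
$$\langle Sx-Sy,J_q(x-y)\rangle\ge-a\|Sx-Sy\|^q+b\|x-y\|^q,\qquad\forall x,y\in E.$$

*Definition 2.3.* A mapping $A:E\times E\to E$ is *$\tau$-Lipschitz in the first variable* if, for all $x,x',y,y'\in E$,
$$\|A(x,y)-A(x',y')\|\le\tau\|x-x'\|. \tag{2.3}$$
It is *$(\mu,\nu)$-relaxed cocoercive*, where $\mu\ge0$ and $\nu>0$, if, for all $x,x',y,y'\in E$,
$$\langle A(x,y)-A(x',y'),J_q(x-x')\rangle\ge-\mu\|A(x,y)-A(x',y')\|^q+\nu\|x-x'\|^q. \tag{2.4}$$

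The next two lemmas are standard; for the second, compare [5, 7].

**Lemma 2.4.** *If $M$ is $m$-accretive and $\rho>0$, then $R_\rho^M$ is a single-valued $1$-Lipschitz mapping defined on all of $E$.*

*Proof.* It is defined everywhere because $I+\rho M$ is onto. If $z\in u+\rho M(u)$ and $z'\in u'+\rho M(u')$, accretivity gives
$$\|u-u'\|^q\le\langle z-z',J_q(u-u')\rangle\le\|z-z'\|\,\|u-u'\|^{q-1}.$$
Thus $\|u-u'\|\le\|z-z'\|$, which proves both remaining claims. □

**Lemma 2.5.** *If $S$ is $L$-Lipschitz and $(a,b)$-relaxed cocoercive, and $\rho>0$, then*
$$\|(I-\rho S)x-(I-\rho S)y\|^q\le\big(1+q\rho aL^q+c_q\rho^qL^q-q\rho b\big)\|x-y\|^q.$$

*Proof.* Put $d=x-y$ and $w=Sx-Sy$. By (2.1) and relaxed cocoercivity,
$$\|d-\rho w\|^q\le(1-q\rho b)\|d\|^q+(q\rho a+c_q\rho^q)\|w\|^q.$$
Now use $\|w\|\le L\|d\|$. □

The last lemma is the core of the argument. It holds in any Banach space.

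**Lemma 2.6.** *Let $F:E\to E$ be $\theta$-Lipschitz with $0\le\theta<1$. Then $F$ has exactly one fixed point, and this point is the limit of every sequence satisfying*
$$u_{k+1}=(1-\alpha_k)u_k+\alpha_kFu_k+e_k,\qquad k\ge0, \tag{2.5}$$
*where $\alpha_k\in[0,1]$, $\sum_k\alpha_k=\infty$, and $\sum_k\|e_k\|<\infty$.*

*Proof.* Take any such sequence; one exists, with $\alpha_k=1$ and $e_k=0$. Put
$$r_k=\|Fu_k-u_k\|,\qquad s_k=\alpha_kr_k+\|e_k\|.$$
By (2.5), $\|u_{k+1}-u_k\|\le s_k$ and $\|Fu_k-u_{k+1}\|\le(1-\alpha_k)r_k+\|e_k\|$. The triangle inequality through $Fu_k$ therefore gives
$$r_{k+1}\le\theta s_k+(1-\alpha_k)r_k+\|e_k\|=r_k-(1-\theta)s_k+2\|e_k\|.$$
This telescopes to
$$(1-\theta)\sum_{k=0}^\infty s_k\le r_0+2\sum_{k=0}^\infty\|e_k\|<\infty. \tag{2.6}$$
Hence $\{u_k\}$ converges to some $p$, and $r_k\to\|Fp-p\|$. This limit is zero, since $\sum\alpha_kr_k\le\sum s_k<\infty$ while $\sum\alpha_k=\infty$. Finally, any fixed point $p'$ satisfies $\|p-p'\|\le\theta\|p-p'\|$, so $p'=p$. □

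## 3. Existence Theorems

In this section we solve one inclusion of (2.2) and then the whole system. The hypotheses of [5, Theorem 3.4] are the following.

**(H1)** For each $j$, $M_j$ is $m$-accretive, $g_j$ is $\iota_j$-Lipschitz and $(a_j,b_j)$-relaxed cocoercive, and $A_j$ is $\tau_j$-Lipschitz in the first variable and $(\mu_j,\nu_j)$-relaxed cocoercive. The numbers
$$\beta_j=1+qa_j\iota_j^q+c_q\iota_j^q-qb_j,\qquad \gamma_j=1+q\rho_j\mu_j\tau_j^q+c_q\rho_j^q\tau_j^q-q\rho_j\nu_j$$
are nonnegative. We write $\theta_j=\beta_j^{1/q}+\gamma_j^{1/q}$.

**(H2)** $\theta:=\theta_1\theta_2\cdots\theta_n<1$.

**Theorem 3.1.** *Assume (H1). For each $j$, the point*
$$T_jx=R_{\rho_j}^{M_j}\big(g_j(x)-\rho_jA_j(x,y)\big) \tag{3.1}$$
*does not depend on $y\in E$, and $T_j:E\to E$ is $\theta_j$-Lipschitz. The $j$th inclusion of (2.2) is equivalent to $x_j^*=T_jx_{j+1}^*$.*

*Proof.* Taking $x'=x$ in (2.3) shows that $B_jx:=A_j(x,y)$ does not depend on $y$. By (2.3) and (2.4), $B_j$ is $\tau_j$-Lipschitz and $(\mu_j,\nu_j)$-relaxed cocoercive. Write
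$$g_j-\rho_jB_j=(I-\rho_jB_j)-(I-g_j).$$
By Lemma 2.5, the two terms on the right have Lipschitz constants $\gamma_j^{1/q}$ and $\beta_j^{1/q}$. So $T_j$ is $\theta_j$-Lipschitz by Lemma 2.4. The $j$th inclusion reads $(g_j-\rho_jB_j)x_{j+1}^*\in(I+\rho_jM_j)x_j^*$, that is, $x_j^*=T_jx_{j+1}^*$. □

Put $F_j=T_j\circ T_{j+1}\circ\cdots\circ T_n$ for $j=1,\dots,n$.

**Theorem 3.2** (see [5, Theorem 3.4]). *Let $E$ be a real $q$-uniformly smooth Banach space, and assume (H1) and (H2). Then (SGMQVI) has exactly one solution.*

*Proof.* By Theorem 3.1 and substitution from $j=n$ down to $j=1$, the system is equivalent to
$$x_1^*=F_1x_1^*,\qquad x_j^*=F_jx_1^*\quad(2\le j\le n). \tag{3.2}$$
The mapping $F_1$ is $\theta$-Lipschitz, so it has exactly one fixed point by Lemma 2.6. □

*Remark 3.3.* The hypotheses have been read as they are used in [5]. Two weaker readings would make the theorem false. In both examples below, $E=\mathbb R$, $q=2$, $M_j=0$, $\rho_j=\tau_j=1$, and $a_j=\mu_j=0$.

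(1) Suppose that (2.3) and (2.4) were required only for $y=y'$. Take $g_j=I$, $A_j(x,y)=x-y+1$, and $c_2=\iota_j=b_j=\nu_j=1$. Then $\theta=0$, but each inclusion reads $0=1$.

(2) The symbol $c_q$ is also used in [5] for a constant such that the modulus of smoothness is at most $c_qt^q$. With that meaning, $c_2=1/2$ would be allowed. Take $g_j=2I$, $A_j(x,y)=x$, $\iota_j=2$, $b_j=3/2$, and $\nu_j=3/4$. Then $\theta=0$, but every $(x,\dots,x)$ is a solution.

## 4. Convergence Analysis

We now state the algorithms of [5], allowing errors in the explicit one as well. Let $\{\alpha_k\}\subset[0,1]$ and $\{e_k\}\subset E$.

*Algorithm 4.1 (implicit).* Choose $x_{1,0}\in E$. For $k\ge0$, put $x_{n+1,k}=x_{1,k}$ and determine
$$\begin{aligned}
x_{j,k}&=R_{\rho_j}^{M_j}\big(g_j(x_{j+1,k})-\rho_jA_j(x_{j+1,k},x_{j,k})\big),\qquad j=n,\dots,2,\\
x_{1,k+1}&=(1-\alpha_k)x_{1,k}+\alpha_kR_{\rho_1}^{M_1}\big(g_1(x_{2,k})-\rho_1A_1(x_{2,k},x_{1,k})\big)+e_k.
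\end{aligned}$$

*Algorithm 4.2 (explicit).* Choose $(x_{1,0},\dots,x_{n,0})\in E^n$. For $k\ge0$, put $x_{n+1,k+1}=x_{1,k}$ and compute
$$\begin{aligned}
x_{j,k+1}&=R_{\rho_j}^{M_j}\big(g_j(x_{j+1,k+1})-\rho_jA_j(x_{j+1,k+1},x_{j,k})\big),\qquad j=n,\dots,2,\\
x_{1,k+1}&=(1-\alpha_k)x_{1,k}+\alpha_kR_{\rho_1}^{M_1}\big(g_1(x_{2,k+1})-\rho_1A_1(x_{2,k+1},x_{1,k})\big)+e_k.
\end{aligned}$$

The first scheme is Algorithm 4.1 of [5]. With $e_k=0$, the two schemes are Algorithms 4.2 and 4.3 of [5], respectively. The next theorem therefore contains [5, Theorems 4.7–4.9].

**Theorem 4.3.** *Let $E$ be a real $q$-uniformly smooth Banach space. Assume (H1), (H2), and*

(i) *$\alpha_k\in[0,1]$ and $\sum_{k=0}^\infty\alpha_k=\infty$;*

(ii) *$\sum_{k=0}^\infty\|e_k\|<\infty$.*

*Then Algorithms 4.1 and 4.2 are well defined. For either of them, $x_{j,k}\to x_j^*$ strongly for $j=1,\dots,n$, where $(x_1^*,\dots,x_n^*)$ is the solution of (SGMQVI).*

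*Proof.* By (3.1), each resolvent expression is a value of $T_j$, whatever the second argument of $A_j$. Thus, for $2\le j\le n$, Algorithm 4.1 says that $x_{j,k}=F_jx_{1,k}$, and Algorithm 4.2 says that $x_{j,k+1}=F_jx_{1,k}$. Both are therefore well defined, and in both
$$x_{1,k+1}=(1-\alpha_k)x_{1,k}+\alpha_kF_1x_{1,k}+e_k.$$
Lemma 2.6 gives $x_{1,k}\to x_1^*$. Continuity of $F_j$ and (3.2) give $x_{j,k}\to x_j^*$. □

*Remark 4.4.* Starting the sum (2.6) at index $k$ gives, under the same hypotheses, an error bound whose right side does not involve the solution:
$$\|x_{1,k}-x_1^*\|\le\sum_{i\ge k}\|x_{1,i+1}-x_{1,i}\|\le\frac{\|F_1x_{1,k}-x_{1,k}\|+2\sum_{i\ge k}\|e_i\|}{1-\theta}.$$

## 5. An Application

The proof of the main result is complete. We close by applying the same argument, under two additional range conditions, to the bilevel variational inequality of [5].

Let $K_1,K_2$ be nonempty closed convex subsets of a real Hilbert space $E$, let $g,h:E\to E$ and $A:E\times E\to E$, and let $\rho>0$. The problem (BVI) asks for $(x^*,y^*)\in K_1\times K_2$ such that
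$$\begin{aligned}
\langle x^*+h(y^*),\,h(x)-x^*\rangle&\ge0,\qquad\forall x\in K_1,\\
\langle\rho A(x^*,y^*)+y^*-g(x^*),\,g(y)-y^*\rangle&\ge0,\qquad\forall y\in K_2.
\end{aligned}\tag{5.1}$$
Recall that $u$ is the metric projection $P_Kz$ exactly when $u\in K$ and $\langle u-z,v-u\rangle\ge0$ for all $v\in K$. In particular, the normal cone of $K$ is $m$-accretive and has resolvent $P_K$.

**Theorem 5.1.** *Suppose that $(g,A,\rho)$ satisfies the conditions placed on $(g_2,A_2,\rho_2)$ in (H1), with $q=2$ and $c_2=1$. Let $h$ be $L$-Lipschitz with $L\theta_2<1$, and assume that $h(K_1)=K_1$ and $g(K_2)=K_2$. Then (BVI) has exactly one solution. If $x_0\in K_1$, $\alpha_k\in[0,1]$, and $\sum_k\alpha_k=\infty$, then the pairs $(x_k,y_k)$ given by*
$$y_k=P_{K_2}\big(g(x_k)-\rho A(x_k,y_k)\big),\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_kP_{K_1}(-h(y_k))$$
*converge strongly to it.*

*Proof.* By Theorem 3.1, $Tx=P_{K_2}(g(x)-\rho A(x,y))$ is independent of $y$, and $T$ is $\theta_2$-Lipschitz. By the range conditions, (5.1) says that $y^*=Tx^*$ and $x^*=Fx^*$, where $Fx=P_{K_1}(-h(Tx))$. The mapping $F$ is $L\theta_2$-Lipschitz, $y_k=Tx_k$, and $\{x_k\}$ satisfies (2.5) with $e_k=0$. Apply Lemma 2.6 and the continuity of $T$. □

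*Remark 5.2.* We do not claim [5, Theorem 5.3] as printed. Its condition (iii) involves constants that are not defined for (BVI), and it has no range conditions. Those in Theorem 5.1 cannot simply be dropped: for $E=\mathbb R$, $K_1=\{0\}$, $K_2=\{1\}$, and $h(x)=x-1/2$, the first inequality in (5.1) reads $-1/4\ge0$.

## References

[1] R. U. Verma, "Generalized system for relaxed cocoercive variational inequalities and projection methods," *Journal of Optimization Theory and Applications*, vol. 121, no. 1, pp. 203–210, 2004.

[2] S. S. Chang, H. W. Joseph Lee, and C. K. Chan, "Generalized system for relaxed cocoercive variational inequalities in Hilbert spaces," *Applied Mathematics Letters*, vol. 20, no. 3, pp. 329–334, 2007.

[3] X. Qin, S. S. Chang, Y. J. Cho, and S. M. Kang, "Approximation of solutions to a system of variational inclusions in Banach spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 916806, 2010.

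[4] J. W. Peng, "A new system of generalized nonlinear mixed variational inclusions in Banach spaces," *Fixed Point Theory and Applications*, vol. 2010, Article ID 908490, 2010.

[5] Z. Wan, J.-W. Chen, H. Sun, and L. Yuan, "A new system of generalized mixed quasivariational inclusions with relaxed cocoercive operators and applications," *Journal of Applied Mathematics*, vol. 2011, Article ID 961038, 2011.

[6] L. S. Liu, "Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 194, no. 1, pp. 114–125, 1995.

[7] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, no. 1, pp. 54–57, 2010.

[8] R. P. Agarwal, E. Soori, and D. O'Regan, "A simple proof for the algorithms of relaxed $(u,v)$-cocoercive mappings and $\alpha$-inverse strongly monotone mappings," arXiv:1802.02726, 2018.

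[9] E. Soori, D. O'Regan, and R. P. Agarwal, "A simple proof for Imnang's algorithms," arXiv:1907.08648, 2019.

[10] A. Benhadid, "A valuable remark on Lipschitz in the first variable definition and system of nonlinear variational inequalities," *Croatian Operational Research Review*, vol. 13, no. 1, pp. 131–135, 2022.

[11] J. Caristi, "Fixed point theorems for mappings satisfying inwardness conditions," *Transactions of the American Mathematical Society*, vol. 215, pp. 241–251, 1976.

[12] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[13] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proceedings of the American Mathematical Society*, vol. 59, no. 1, pp. 65–71, 1976.

[14] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces," arXiv:1705.09340, 2017.

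[15] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, no. 12, pp. 1127–1138, 1991.
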